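\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bp}{\boldsymbol{\psi}}
\newcommand{\bH}{\mathbf{H}}

\begin{document}
\title{\bf A global maximum principle for partially observed non-zero sum games of forward-backward stochastic differential equations with discontinuous coefficients and nondegenerate hidden noise}
\author{Claude}
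\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an $N$-player non-zero sum game of forward-backward stochastic differential equations in which each player acts on his own noisy observation. We prove a global maximum principle for open-loop Nash equilibrium points that uses no derivative of any coefficient in the forward state or in the controls. The control domains are arbitrary Borel sets. We assume that the forward and observation coefficients and the initial state are bounded, and that the noise which no player observes is uniformly nondegenerate. The generator and running costs are Lipschitz and differentiable in the backward variables, the initial costs are $C^1$, and the data grow at most exponentially. If the forward state is scalar, all coefficients, including the controlled diffusion coefficients and the terminal data, may be merely measurable in that state and in the controls. In higher dimensions we also require diffusion coefficients that are uniformly continuous in the state, and a bounded initial density. An example shows that nondegeneracy of the total noise would not suffice. The result is applied to a fund with threshold volatility and a digital bonus.
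\end{abstract}

\noindent\textbf{Keywords:} forward-backward stochastic differential equation, Nash equilibrium point, maximum principle, partial observation, measurable coefficients.

\section{Introduction}
\subsection{Historical contribution}

Nonlinear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng \cite{PP}, and the maximum principle with controlled diffusion and a non-convex control domain to Peng \cite{Peng}. Under partial observation, Bensoussan \cite{Ben} and Zhou \cite{Zhou} derived necessary conditions whose adjoint equation is a backward stochastic partial differential equation (BSPDE). Tang \cite{Tang} obtained a general principle with finite-dimensional adjoint processes. Dokuchaev studied necessary conditions for partially observed diffusions \cite{D1}, $L^2$ estimates for distributions of It\^o processes with random coefficients \cite{D2}, and discontinuous diffusion coefficients under Cordes conditions \cite{D3}.

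For forward-backward equations (FBSDEs), Wang, Wu and Xiong \cite{WWX} treated correlated state and observation noises. Hu \cite{Hu} found the global principle for recursive utilities, and Zheng and Shi \cite{ZS} extended it to partial observation with jumps. Recent extensions concern quadratic generators with unbounded terminal values \cite{HLW} and infinite-dimensional states \cite{QYCZ}.

The game considered here is due to Xiong, Zhang and Zhuang \cite{XZZ}, who gave each player his own observation equation. Their main result, \cite[Theorem 2.1]{XZZ}, is a first-order condition for a scalar system with convex control domains and continuously differentiable coefficients. Like the other results on FBSDEs above, it rests on linearizing the forward equation, so the adjoint equation contains the $x$-derivatives of the coefficients. This excludes a threshold signal, a volatility that jumps at some level, and a digital payoff.

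Less is known without these derivatives. Mezerdi \cite{Mez} and Bahlali, Djehiche and Mezerdi \cite{BDM} treated Lipschitz coefficients. Menoukeu-Pamen and Tangpi \cite{MT} allowed additive noise and a drift $b_1(t,x)+b_2(t,x,v)$ with $b_1$ measurable and $b_2$ smooth; see \cite{KBMS} for singular drifts with jumps. If the diffusion is not controlled, a Girsanov transformation avoids derivatives in $x$, as in Elliott \cite{Ell} and Charalambous \cite{Cha}. We know of no maximum principle for partially observed FBSDEs, even with one player, in which the diffusion is both controlled and discontinuous in the state.

In this article we prove such a principle, Theorem \ref{MP}. For a scalar forward state, which is the setting of \cite{XZZ}, it replaces continuous differentiability in $(x,v)$ of every coefficient by Borel measurability. It also removes convexity of the control domains, and replaces the first-order inequality by minimization of a conditional Hamiltonian over the whole domain. For a vector forward state it holds when the diffusion coefficients are uniformly continuous in $x$ and the initial law has a bounded density. The reason is that the controls do not depend on the noise $W$ that nobody observes. This noise therefore smooths the conditional costs, whatever the strategies are.

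We pay for this with three restrictions: the coefficient of $W$ is uniformly nondegenerate, the forward coefficients are bounded, and the running costs are Lipschitz in the backward variables. We also take the coefficient functions to be non-random. None of this is required in \cite{XZZ}, so our theorem does not contain theirs. The first restriction cannot be dropped (Remark \ref{sharp}); we do not claim that the others are necessary. We do not discuss sufficiency or existence of equilibria.

The rest of Section 1 fixes notation and states the problem. In Section 2 we show that the game is well defined and prove the maximum principle. In Section 3 we apply it to a problem in finance.

\subsection{Basic notions}

Fix $T>0$. Let $Y=(Y_1,\dots,Y_d)$ be the canonical process on Wiener space and $\F^Y_t$ its usual filtration. A \emph{field} is a function $F(t,\omega,x)$, $x\in\R^n$, measurable for the product of the $\F^Y$-progressive and the Borel $\sigma$-fields. Fields and $\F^Y$-adapted processes are functionals of $Y$, so they make sense on any space on which $Y$ is a Brownian motion. We write $A^\tau$ for the transpose and $A:A'=\mathrm{tr}(A^\tau A')$.

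With $K$ the constant in the hypotheses below, put $w(x)=\exp(-(K+1)\sqrt{1+|x|^2})$. Let $H^k$ be the space with norm $\|\phi\|_k=\|w\phi\|_{W^{k,2}(\R^n)}$. For $S\le T$, let $\LL_S$ be the space of fields $F$, and $\XX_S$ the space of pairs of fields $\Theta=(\theta,\psi)$ with $\psi=(\psi_1,\dots,\psi_d)$ and $\theta\in C([0,S];L^2(\Omega;H^1))$, for which the following norms are finite:
\[
\|F\|^2_{\LL_S}=\E\int_0^S\|F\|_0^2\,dt,\qquad
\|\Theta\|^2_{\XX_S}=\sup_{t\le S}\E\|\theta(t)\|_1^2+\E\int_0^S\big(\|\theta\|_2^2+\|\psi\|_1^2\big)dt .
\]
For $0<\delta\le1$, let $\eta_\delta\ge0$ be a standard mollifier supported in $\{|x|\le\delta\}$, and put $\phi^\delta=\phi*\eta_\delta$. If $\phi\in H^k$, then $\phi^\delta\to\phi$ in $H^k$, and
\begin{equation}\label{moll}
\|\phi^\delta\|_k\le C\|\phi\|_k,\qquad |D^j\phi^\delta(x)|\le C_{j,\delta}\,w(x)^{-1}\|\phi\|_0 .
\end{equation}
Let $\mathcal M$ be the set of compactly supported probability measures on $\R^n$ which, if $n\ge2$, have a bounded density. For $n=1$ it contains all Dirac masses. Using the Sobolev embedding when $n=1$, we have
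\begin{equation}\label{trace}
\|\phi\|_{L^2(\mu)}\le C_\mu\|\phi\|_1\qquad(\mu\in\mathcal M).
\end{equation}

\subsection{Problem formulation}

Player $i\in\{1,\dots,N\}$ has a control domain $U_i$, which is a nonempty Borel subset of a Polish space. His information is a filtration $\G^i_t\subset\F^Y_t$ satisfying the usual conditions. The admissible set $\mathcal U_i$ consists of all $\G^i$-progressive $U_i$-valued processes. We write $v=(v_1,\dots,v_N)=(v_i,v_{-i})$. In \cite{XZZ}, $N=d=2$ and $\G^i$ is generated by $Y_i$.

The forward state in $\R^n$ and the observations satisfy
\[
dx=b\,dt+\sigma\,dW+\sum_{j=1}^d\sigma_j\,dW^v_j,\qquad dY_j=h_j\,dt+dW_j^v ,
\]
where $W$ is $n$-dimensional and the coefficients are evaluated at $(t,x(t),v(t))$. As in \cite{XZZ}, we work under a reference probability $\PP$ for which $B=(W,Y)$ is a Brownian motion. Set
\[
\beta=(\sigma_1,\dots,\sigma_d),\quad \Sigma=(\sigma,\beta),\quad a=\tfrac12\Sigma\Sigma^\tau,\quad \tilde b=b-\beta h,\quad \bar h=(0,h)\in\R^{n+d}.
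\]
With $y\in\R^m$ and $\zeta=(z,z_1,\dots,z_d)\in\R^{m\times(n+d)}$, the controlled FBSDE is
\begin{equation}\label{FBSDE}
\left\{
\begin{aligned}
dx(t)&=\tilde b(t,x(t),v(t))\,dt+\Sigma(t,x(t),v(t))\,dB(t),&& x(0)\sim\mu_0,\\
-dy(t)&=f(t,x(t),y(t),\zeta(t),v(t))\,dt-\zeta(t)\,dB(t),&& y(T)=g(x(T)).
\end{aligned}
\right.
\end{equation}
Let $dZ^v=Z^vh\cdot dY$, $Z^v(0)=1$, and $d\PP^v=Z^v(T)\,d\PP$. Under $\PP^v$, the process $B^v=B-\int\bar h\,dt$ is a Brownian motion. The cost of player $i$ is
\begin{equation}\label{cost}
J_i(v)=\E^v\Big[\int_0^Tl_i(t,x(t),y(t),\zeta(t),v(t))\,dt+\Phi_i(x(T))+\gamma_i(y(0))\Big].
\end{equation}

\textbf{Hypothesis (H1).} The functions $b,\sigma,\beta,h$ are Borel and bounded by $K$, we have $\sigma\sigma^\tau\ge\kappa I$ for some $\kappa>0$, and $\mu_0\in\mathcal M$. If $n\ge2$, then $\sigma\sigma^\tau$ and $\beta$ are uniformly continuous in $x$, uniformly in $(t,v)$.

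\textbf{Hypothesis (H2).} The functions $f,l_i,g,\Phi_i$ are Borel, and $\gamma_i\in C^1(\R^m)$. The functions $f$ and $l_i$ are differentiable and uniformly Lipschitz in $(y,\zeta)$, and
\[
|f(t,x,0,0,v)|+|l_i(t,x,0,0,v)|+|g(x)|+|\Phi_i(x)|\le Ke^{K|x|}.
\]

The forward equation is understood weakly. Let $s<T$ and $\mu\in\mathcal M$. A \emph{weak solution from $(s,\mu)$} consists of a filtered space with the usual conditions, a Brownian motion $B=(W,Y)$ on it, and a continuous adapted solution $x$ on $[s,T]$ such that $x(s)$ has law $\mu$ and is independent of $Y$.

On such a space we use the standard theory of Lipschitz BSDEs in a general filtration \cite[Section 5]{EPQ}. After a term $-dM$ is added, where $M$ is a martingale starting at $0$ and orthogonal to $B$, the backward equation has a unique square integrable solution $(y,\zeta,M)$. This solution is a Lipschitz function of the terminal value in the $L^2$ norms, and
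\begin{equation}\label{apriori}
|y(t)|^2\le C\,\E\Big[|g(x(T))|^2+\int_t^T|f(r,x(r),0,0,v(r))|^2dr\,\Big|\,\F_t\Big]\le Ce^{2K|x(t)|}.
\end{equation}
We shall prove that weak solutions exist, that $M=0$, and that $J_i(v)$ does not depend on the weak solution chosen. In particular, when a strong solution exists, the costs are those of the strong formulation in \cite{XZZ}.

\textbf{Problem (NEP).} Find an open-loop Nash equilibrium point, that is, an admissible $u$ such that
\[
J_i(u)\le J_i(v_i,u_{-i})\qquad\text{for all }v_i\in\mathcal U_i,\quad i=1,\dots,N.
\]

\section{Maximum principle}

We assume (H1) and (H2) throughout this section. The trajectories cannot be linearized, so we first express the costs through a BSPDE and then vary that equation.

\subsection{State equation}

For an admissible $v$ and $\Theta=(\theta,\psi)$, with $\theta$ and the $\psi_j$ taking values in $\R^m$, define
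\begin{equation}\label{ops}
\begin{gathered}
\cL^v\Theta=a:D^2\theta+\sum_j\sigma_j\cdot\nabla\psi_j+\tilde b\cdot\nabla\theta,\qquad
\zeta^v[\Theta]=D\theta\,\Sigma+(0,\psi),\\
f^v[\Theta]=f(t,x,\theta,\zeta^v[\Theta],v(t)),\qquad \cH^v(\Theta)=\cL^v\Theta+f^v[\Theta].
\end{gathered}
\end{equation}
Here $\cL^v$ acts componentwise and the coefficients are evaluated at $(t,x,v(t))$. We consider equations in $H^0$ of the form
\begin{equation}\label{BSPDE}
-d\theta=\cH(\Theta)\,dt-\psi\,dY .
\end{equation}

We call an operator $\cH(\Theta)=a:D^2\theta+\sum_j\beta_j\cdot\nabla\psi_j+R(t,\omega,x,\theta,D\theta,\psi)$ \emph{regular} if the following hold.
\begin{itemize}
\item The fields $a=a^\tau$ and $\beta=(\beta_1,\dots,\beta_d)$ are bounded by a constant $K_1$, and $2a-\beta\beta^\tau\ge\kappa I$.
\item If $n\ge2$, there is $r_0>0$ such that $(a,\beta)$ oscillates in $x$ by at most $\epsilon_0$ on sets of diameter $r_0$. The number $\epsilon_0=\epsilon_0(n,d,\kappa,K_1)>0$ is fixed in the next proof.
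\item $R$ is progressive, uniformly Lipschitz in its last three arguments, and $R(\cdot,0,0,0)\in\LL_T$.
\end{itemize}
The operators $\cH^v$ are regular with constants independent of $v$. For continuous leading coefficients, parts (i) and (ii) below belong to the Sobolev theory of Du and Meng \cite{DM}. We give the proof because we also need the measurable case and part (iii).

\begin{lem}\label{pde}
Let $\cH$ be regular and $S\le T$.
\begin{enumerate}
\item[(i)] For each terminal value in $L^2(\F_S^Y;H^1)$, equation \eqref{BSPDE} has a unique solution $\Theta\in\XX_S$.
\item[(ii)] If $\Theta'\in\XX_S$ solves \eqref{BSPDE} with $\cH+F$ in place of $\cH$, where $F\in\LL_S$, then
\[
\|\Theta'-\Theta\|_{\XX_S}^2\le C\big(\E\|\theta'(S)-\theta(S)\|_1^2+\|F\|_{\LL_S}^2\big).
\]
\item[(iii)] If moreover $F=0$ and $S'<S$, then $\|\Theta'-\Theta\|_{\XX_{S'}}\le C(S-S')^{-1}\|\theta'-\theta\|_{\LL_S}$.
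\end{enumerate}
Here $C$ depends only on $T$, $K$, the dimensions and the constants in the definition of regularity.
\end{lem}

\begin{proof}
In this proof $\|\cdot\|$ and $(\cdot,\cdot)$ refer to unweighted $L^2(\R^n)$. Put
\[
A(\phi,\chi)=a:D^2\phi+\sum_j\beta_j\cdot\nabla\chi_j,\quad X_1^2=\|D^2\phi\|^2+\|\nabla\chi\|^2,\quad X_0^2=\|\phi\|^2+\|\nabla\phi\|^2+\|\chi\|^2 .
\]

\emph{Step 1.} We prove the G\aa rding inequality
\begin{equation}\label{garding}
2(\Delta\phi,A(\phi,\chi))+\|\nabla\chi\|^2\ge cX_1^2-CX_0^2 .
\end{equation}
It suffices to treat scalar $\phi$. With $\iota=\kappa/(2K_1^2)$, Young's inequality gives, for $\lambda\in\R^n$ and $s_1,s_2\ge0$,
\[
2(a\lambda\cdot\lambda)s_1^2-2|\beta^\tau\lambda|s_1s_2+s_2^2\ge\frac\kappa2|\lambda|^2s_1^2+\frac{\iota}{1+\iota}s_2^2 .
\]
If $n=1$, apply this at each $x$ with $\lambda=1$, $s_1=|\phi''|$, $s_2=|\chi'|$. This proves \eqref{garding} with $C=0$ and without any continuity.

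If $n\ge2$ and $(a,\beta)$ is constant in $x$, apply it to the Fourier transforms, with $s_1=|\lambda||\hat\phi(\lambda)|$ and $s_2=|\lambda||\hat\chi(\lambda)|$. Again $C=0$. The inequality persists, with $c/2$, if the coefficients are within a small $\epsilon_0$ of such constants on the support of $(\phi,\chi)$. This fixes $\epsilon_0$. In general, take smooth $\varrho_k$ with $\sum\varrho_k^2=1$, supports of diameter at most $r_0$, bounded overlap and uniformly bounded first and second derivatives. Apply the inequality to $(\varrho_k\phi,\varrho_k\chi)$ and sum over $k$. The terms in which a derivative falls on $\varrho_k$ total at most $C(X_1X_0+X_0^2)$, and \eqref{garding} follows.

\emph{Step 2.} Let $(\phi,\chi)=w(\Theta'-\Theta)$. Since $|Dw|+|D^2w|\le Cw$,
\[
-d\phi=(A(\phi,\chi)+G)\,dt-\chi\,dY,\qquad \|G\|\le CX_0+\|F\|_0 .
\]
Put $e(t)=\E(\|\nabla\phi\|^2+L\|\phi\|^2)$. It\^o's formula for the square of the norm in the triple $W^{2,2}\subset W^{1,2}\subset L^2$ shows that $e$ is absolutely continuous and
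\[
e'=\E\big[2(\Delta\phi,A+G)+\|\nabla\chi\|^2+L\|\chi\|^2-2L(\phi,A+G)\big].
\]
By \eqref{garding}, the first two terms are together at least $\frac c2X_1^2-C_1(X_0^2+\|F\|_0^2)$. Take $L=C_1+1$. Using $\|\nabla\phi\|^2\le C\|\phi\|X_1$ and Young's inequality, we get
\begin{equation}\label{energy}
e'\ge c'\,\E(X_1^2+X_0^2)-C\,\E(\|\phi\|^2+\|F\|_0^2).
\end{equation}
Gronwall's lemma gives (ii), and hence uniqueness in (i). Now let $F=0$. Since $e\le C\,\E[\|\phi\|(X_1+X_0)]$, inequality \eqref{energy} implies
\[
\big((S-t)^2e\big)'\ge\tfrac{c'}2(S-t)^2\,\E(X_1^2+X_0^2)-C\,\E\|\phi\|^2 .
\]
Integration over $[t,S]$ gives (iii).

\emph{Step 3.} For existence, multiply by $w$ to remove the weight; this changes only $R$. It is known \cite{DM} that the backward stochastic heat equation, with operator $A_0=\frac\kappa2\Delta$, a source in $L^2(dt\times d\PP;L^2)$ and a terminal value in $L^2(\Omega;W^{1,2})$, has a solution in the unweighted $\XX_S$. The conditions on $(a,\beta)$ are convex, so (ii) holds uniformly for $\cH_\lambda=(1-\lambda)A_0+\lambda\cH$, $0\le\lambda\le1$. Also $\cH-A_0$ is Lipschitz from $\XX_S$ to $\LL_S$. By the contraction principle, solvability of $\cH_\lambda$ for all sources therefore implies that of $\cH_{\lambda'}$ whenever $|\lambda'-\lambda|$ is below a fixed positive number. Finitely many steps reach $\lambda=1$.
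\end{proof}

Let $x$ be a weak solution, and let $\Theta\in\XX_S$ satisfy $-d\theta=G\,dt-\psi\,dY$ with $G\in\LL_S$. The product rule applied to $\int\theta(t,\xi)\eta_\delta(x(t)-\xi)\,d\xi$ gives the It\^o--Wentzell formula
\begin{equation}\label{IW}
d\theta^\delta(t,x(t))=(\cL^v\Theta^\delta-G^\delta)(t,x(t))\,dt+\zeta^v[\Theta^\delta](t,x(t))\,dB .
\end{equation}
The variable $\sup_tw(x(t))^{-1}$ has moments of all orders. By \eqref{moll} and the Cauchy--Schwarz inequality, the stochastic integral is therefore a true martingale. The same holds for the stochastic integrals that arise when \eqref{IW} is multiplied by the solution of a linear equation with bounded coefficients and bounded initial value.

The next lemma is an estimate of Krylov's type \cite{Kry} for random test functions; compare \cite{D2}. Averaging the coefficients against a mollified law is a device from the theory of Fokker--Planck equations \cite{Fig}. We apply it to the conditional law given $Y$.

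\begin{lem}\label{krylov}
Let $x$ be a weak solution from $(s,\mu)$ and let $t_0\in[s,T]$. Let a vector process $\pi$ solve $d\pi=A_0\pi\,dt+\sum_kA_k\pi\,dB_k$ on $[t_0,T]$, where the progressive matrices $A_0,\dots,A_{n+d}$ and the $\F_{t_0}$-measurable vector $\pi(t_0)$ are bounded by $L$. Then, for every field $F$,
\begin{equation}\label{kry}
\E\int_{t_0}^T(1+|\pi(t)|)\,|F(t,x(t))|\,dt\le C\|F\|_{\LL_T}.
\end{equation}
The constant depends only on $L,\mu,T$, the dimensions, and the bounds and modulus of continuity in (H1). The same is true if $\tilde b,\sigma,\beta$ are arbitrary fields with those bounds and that modulus.
\end{lem}

\begin{proof}
Let $\Lambda=1$ on $[s,t_0]$ and $\Lambda=(1+|\pi|^2)^{1/2}(1+|\pi(t_0)|^2)^{-1/2}$ afterwards. Then $1+|\pi|\le C\Lambda$, and $d\Lambda=\Lambda(c\,dt+e\cdot dB)$ with $c$ and $e=(e^W,e^Y)$ bounded in terms of $L$. For $\xi\in\R^n$ and a bounded progressive process $X$, define jointly measurable versions of
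\[
\nu(t,\xi)=\E[\Lambda(t)\eta_\delta(x(t)-\xi)\mid\F_t^Y],\qquad
\widehat X(t,\xi)=\frac{\E[\Lambda(t)X(t)\eta_\delta(x(t)-\xi)\mid\F_t^Y]}{\nu(t,\xi)} .
\]
We apply this to $c$, to $e^Y$, and to $a$, $\beta$ and $b'=\tilde b+\Sigma e$ evaluated along $x$. Where $\nu=0$, put $(\widehat a,\widehat\beta)=(a,\beta)(t,\xi)$ and let the other averages be zero.

By Jensen's inequality, $2\widehat a-\widehat\beta\widehat\beta^\tau\ge\kappa I$. If $n\ge2$, then $(\widehat a,\widehat\beta)(t,\xi)$ differs from the $\F^Y_t$-measurable value $(a,\beta)(t,\xi)$ by at most the modulus of continuity at $\delta$. Hence, for all small $\delta$,
\[
\widehat\cL\Theta=\widehat a:D^2\theta+\sum_j\widehat\beta_j\cdot\nabla\psi_j+\widehat{b'}\cdot\nabla\theta+\widehat c\,\theta+\widehat{e^Y}\cdot\psi
\]
is regular on $[s,T]$, with constants independent of $\delta$.

Let $F$ be scalar, bounded and continuous in $x$. Solve $-d\theta=(\widehat\cL\Theta+F)\,dt-\psi\,dY$ on $[s,T]$ with $\theta(T)=0$. By \eqref{IW} and conditioning on $\F_t^Y$, the expected drift of $\Lambda(t)\theta^\delta(t,x(t))$ is
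\[
\E\int\nu(t,\xi)\big[\widehat\cL\Theta-(\widehat\cL\Theta+F)\big](t,\xi)\,d\xi=-\E[\Lambda(t)F^\delta(t,x(t))].
\]
Since $x(s)$ is independent of $Y$, \eqref{moll}, \eqref{trace} and Lemma \ref{pde}(ii) give
\[
\Big|\E\int_s^T\Lambda(t)F^\delta(t,x(t))\,dt\Big|=\Big|\E\int\theta^\delta(s,x)\,\mu(dx)\Big|\le C\|F\|_{\LL_T}.
\]
Let $\delta\to0$ to obtain the same bound for $F$. Such fields are dense in $L^2$ of the sum of the two finite measures $F\mapsto\E\int\Lambda F(t,x(t))\,dt$ and $w^2\,dt\,d\PP\,dx$. The bound thus extends to bounded fields, and by monotone convergence to all nonnegative fields.
\end{proof}

In particular, $F(t,x(t))$ is well defined $dt\times d\PP$-a.e.\ for $F\in\LL_T$. Existence now follows by Krylov's approximation argument \cite[Chapter 2]{Kry}.

\begin{lem}\label{exist}
For every admissible $v$, every $s<T$ and every $\mu\in\mathcal M$, there is a weak solution from $(s,\mu)$.
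\end{lem}

\begin{proof}
Mollify $\tilde b$, $\beta$ and $\sigma\sigma^\tau$ in $x$ at scale $1/k$, and replace $\sigma$ by the positive square root of the last of these. The new coefficients are Lipschitz in $x$. They give strong solutions $x^k$, taken constant before time $s$, which satisfy \eqref{kry} uniformly in $k$. The laws of $(x^k,Y)$ are tight. Let $(x,Y)$ be the canonical process under a limit law.

Up to a $dt\times d\PP$-null set, a field is a Borel function of $(t,Y_{\cdot\wedge t},x)$. The bounded continuous functions of these variables are dense in $L^2$ of any finite measure. Estimate \eqref{kry} with $\pi=0$ passes to the limit for such functions, and hence holds for $x$ and all fields. Suppose now that $F_k\to F$ in $\LL_T$ and that $\Psi$ is a bounded continuous function of time and the paths. Then, along the chosen subsequence and for $s\le t_1\le t_2\le T$,
\[
\E\int_{t_1}^{t_2}\Psi(t,x^k,Y)F_k(t,x^k(t))\,dt\to\E\int_{t_1}^{t_2}\Psi(t,x,Y)F(t,x(t))\,dt .
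\]
Indeed, by \eqref{kry} we may replace $F_k$ and $F$ by one bounded continuous field, with an arbitrarily small error.

Apply this to the coefficients of the generator of $(x^k,Y)$. It follows that $(x,Y)$ solves the limiting martingale problem. Thus $Y$ is a Brownian motion in the joint filtration, and $V=x-x(s)-\int_s^\cdot\tilde b\,dt-\int_s^\cdot\beta\,dY$ is a continuous martingale with $d\langle V\rangle=\sigma\sigma^\tau dt$ and $\langle V,Y\rangle=0$. Put $dW=\sigma^{-1}dV$ on $[s,T]$, and use an independent Brownian motion on $[0,s]$. By L\'evy's theorem, $(W,Y)$ is a Brownian motion.
\end{proof}

We next construct a decoupling field in the sense of Ma, Yin and Zhang \cite{MYZ}. The law of $x(T)$ can be singular even for $n=1$ \cite{FK}, so a Borel $g$ cannot be treated as an element of $H^0$. This is why we need Lemma \ref{pde}(iii).

\begin{lem}\label{field}
For every admissible $v$ there is a unique pair $\Theta^v=(\theta,\psi)$ on $[0,T)$ with the following properties.
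\begin{enumerate}
\item[(a)] For each $S<T$, $\Theta^v$ belongs to $\XX_S$ and solves \eqref{BSPDE} with $\cH=\cH^v$.
\item[(b)] For every weak solution from any $(s,\mu)$, we have $M=0$, $y(s)=\theta(s,x(s))$, and
\[
(y(t),\zeta(t))=(\theta,\zeta^v[\Theta^v])(t,x(t)),\qquad dt\times d\PP\text{-a.e.}
\]
\end{enumerate}
Moreover, $\theta(S)$ depends only on the restriction of $v$ to $(S,T]$.
\end{lem}

\begin{proof}
Take $\mu$ uniform on a cube. By Lemma \ref{exist} and (b), $\theta(s)$ is determined on that cube by the control after time $s$. Since $\theta$ determines $\psi$, this proves uniqueness and the last assertion. We now prove existence, omitting the superscript $v$.

\emph{Step 1: $g\in C_c^\infty$.} Let $\Theta\in\XX_T$ solve \eqref{BSPDE} with $\theta(T)=g$. Put $(y^\delta,\zeta^\delta)(t)=(\theta^\delta,\zeta[\Theta^\delta])(t,x(t))$. By \eqref{IW},
\begin{equation}\label{approx}
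-dy^\delta=\big(f(t,x,y^\delta,\zeta^\delta,v)+r_\delta(t,x(t))\big)dt-\zeta^\delta dB,\qquad r_\delta=\cH(\Theta)^\delta-\cH(\Theta^\delta),
\end{equation}
and $r_\delta\to0$ in $\LL_T$. Since $f$ is Lipschitz, we can write
\[
f(t,x,y^\delta,\zeta^\delta,v)-f(t,x,y,\zeta,v)=A_0^\tau(y^\delta-y)+\sum_kA_k^\tau(\zeta^\delta_k-\zeta_k),
\]
where $\zeta_k$ is the $k$th column and the progressive matrices $A_k$ are bounded uniformly in $\delta$. Fix $t_0$. Take $\pi$ as in Lemma \ref{krylov}, with $\pi(t_0)$ a unit vector in the direction of $y^\delta(t_0)-y(t_0)$. The product rule and \eqref{kry} give
\[
\E|y^\delta(t_0)-y(t_0)|=\E\Big[\pi(T)\cdot(g^\delta-g)(x(T))+\int_{t_0}^T\pi\cdot r_\delta(t,x(t))\,dt\Big]\le C\big(\|g^\delta-g\|_\infty+\|r_\delta\|_{\LL_T}\big)\to0 .
\]
By \eqref{trace} and \eqref{kry}, it follows that $y(t)=\theta(t,x(t))$ for $t=s$ and for a.e.\ $t$.

By \eqref{kry}, the drift in \eqref{approx} tends to $f[\Theta](t,x(t))$ in $L^1(dt\times d\PP)$. Hence $y+\int_s^\cdot f[\Theta](t,x(t))\,dt$ is a martingale, being an $L^1$ limit of martingales. So is $y+\int_s^\cdot f(t,x,y,\zeta,v)\,dt$, and therefore the two integrals coincide. Consequently the martingale $V^\delta=\int_s^\cdot(\zeta^\delta-\zeta)\,dB-M$ satisfies $\E|V^\delta(T)|\to0$. Burkholder's inequality $\lambda\,\PP([V]_T^{1/2}>\lambda)\le C\,\E|V(T)|$ for martingales \cite{Bur} now gives
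\[
[V^\delta]_T=\int_s^T|\zeta^\delta-\zeta|^2dt+[M]_T\to0\quad\text{in probability.}
\]
Thus $M=0$. By \eqref{kry} we also have $\zeta^\delta\to\zeta[\Theta](t,x(t))$ in $L^1$, so (b) holds.

\emph{Step 2: Borel $g$.} Let $\mathcal C$ be the class of Borel $g$ with $|g|\le Ke^{K|x|}$ for which a pair satisfying (a) and (b) exists. Suppose that $g_k\in\mathcal C$, with pairs $\Theta_k$, and that $g_k\to g$ pointwise. For $s<T$ and a unit lattice cube $Q$ with centre $c_Q$, take a weak solution from the uniform law on $Q$ at time $s$. By (b) and the stability of BSDEs,
\[
\E\int_Q|\theta_k-\theta_l|^2(s,x)\,dx\le C\,\E|(g_k-g_l)(x(T))|^2\le Ce^{2K|c_Q|},
\]
with $C$ independent of $s$ and $Q$. The middle term tends to zero as $k,l\to\infty$. Since $\sum_Qe^{2K|c_Q|}\sup_Qw^2<\infty$, dominated convergence gives $\|\theta_k-\theta_l\|_{\LL_T}\to0$.

By Lemma \ref{pde}(iii), $\Theta_k$ converges in each $\XX_S$, $S<T$, and the limit satisfies (a). On any weak solution, the solutions of the BSDEs converge in $L^2$, so \eqref{trace} and \eqref{kry} give (b). Thus $\mathcal C$ is closed under pointwise limits. By Step 1 it contains every continuous $g$ with the stated bound, and therefore every Borel one.
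\end{proof}

\subsection{Variational equation}

Fix a player $i$. Append to \eqref{FBSDE} the scalar equation
\[
-dP=(l_i+Q\bar h)\,dt-Q\,dB,\qquad P(T)=\Phi_i(x(T)).
\]
The enlarged generator $\mathbf f=(f,l_i+Q\bar h)$ is Lipschitz and differentiable in $\mathbf y=(y,P)$ and $\boldsymbol\zeta=(\zeta,Q)$. Let $\bH^v$ be the corresponding operator \eqref{ops}. Lemma \ref{field} provides a pair
\[
\bT^v=(\bt^v,\bp^v),\qquad \bt^v=(\theta^v,\vartheta_i^v),\qquad \bp^v=(\psi^v,\chi_i^v).
\]
By It\^o's formula, $Z^vP+\int Z^vl_i\,dt$ is a martingale. With $\Gamma(y,P)=\gamma_i(y)+P$, we obtain
\begin{equation}\label{J}
J_i(v)=\E\,\Gamma(y(0),P(0))=\int\Gamma(\bt^v(0,x))\,\mu_0(dx).
\end{equation}
Thus the cost does not depend on the weak solution, and Problem (NEP) is well defined.

Now fix an admissible $u$, a time $S<T$ and $v_i\in\mathcal U_i$. Put $v=(v_i,u_{-i})$, $\bT=\bT^u$, and
\[
F=\bH^v(\bT)-\bH^u(\bT)\in\LL_S .
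\]
For a Borel set $E\subset[0,S]$, let $u^E$ equal $v$ on $E$ and $u$ elsewhere. This is an admissible deviation by player $i$ alone. The variational equation is
\begin{equation}\label{var}
\left\{
\begin{aligned}
-d\bt^1&=(\bH'\bT^1+F)\,dt-\bp^1dY,\qquad \bt^1(S)=0,\\
\bH'\bT^1&=\cL^u\bT^1+\mathbf f_{\mathbf y}\bt^1+\sum_k\mathbf f_{\boldsymbol\zeta_k}\zeta^u_k[\bT^1],
\end{aligned}
\right.
\end{equation}
where the derivatives are taken at $(t,x,\bt,\zeta^u[\bT],u(t))$. By Lemma \ref{pde}, it has a unique solution $\bT^1\in\XX_S$. We use spike variations spread over many short intervals, as in distributed parameter control \cite{LY}.

\begin{lem}\label{spike}
There are Borel sets $E_\epsilon\subset[0,S]$ of measure $\epsilon S$ such that
\[
\|\bT^{u^{E_\epsilon}}-\bT-\epsilon\bT^1\|_{\XX_S}=o(\epsilon)\qquad(\epsilon\downarrow0).
\]
\end{lem}

\begin{proof}
By mollification, choose a field $F_\epsilon$ with $\E\int_0^S\|F_\epsilon\|_2^2\,dt<\infty$ and $\|F-F_\epsilon\|_{\LL_S}\le\epsilon^2$. Put
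\[
E^k=\bigcup_{j=0}^{k-1}\Big[\frac{jS}k,\frac{(j+\epsilon)S}k\Big],\qquad I_k(t)=\int_0^t(1_{E^k}-\epsilon)F_\epsilon\,dr .
\]
As $k\to\infty$, we have $\sup_t\|I_k(t)\|_2\to0$ almost surely. This is clear for a step function in place of $F_\epsilon$, and follows in general by density in $L^1(0,S;H^2)$. By dominated convergence it also holds in $L^2(\Omega)$.

Let $\xi(t)=\E[I_k(S)\mid\F_t^Y]-I_k(t)$. Martingale representation in $H^2$ gives $\bar\xi$ such that
\[
-d\xi=(1_{E^k}-\epsilon)F_\epsilon\,dt-\bar\xi\,dY,\qquad \xi(S)=0,\qquad \E\int_0^S\|\bar\xi\|_2^2\,dt\le\E\|I_k(S)\|_2^2 .
\]
Choose $k$ so large that $\Xi=(\xi,\bar\xi)$ satisfies $\|\Xi\|_{\XX_S}\le\epsilon^2$, and put $E=E_\epsilon=E^k$.

Set $\widetilde\bT=\bT+\epsilon\bT^1+\Xi$. The operators are uniformly Lipschitz and act separately at each time. Hence, in $\LL_S$,
\begin{align*}
\bH^{u^E}(\widetilde\bT)&=\bH^u(\bT+\epsilon\bT^1)+1_E(\bH^v-\bH^u)(\bT+\epsilon\bT^1)+O(\epsilon^2)\\
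&=\bH^u(\bT)+\epsilon\bH'\bT^1+1_EF+o(\epsilon).
\end{align*}
For the first term we used differentiability of $\mathbf f$ and dominated convergence. The error in the second term is at most
\[
C\epsilon\Big(\E\int_E\big(\|\bt^1\|_2^2+\|\bp^1\|_1^2\big)dt\Big)^{1/2},
\]
which is $o(\epsilon)$ because $|E|\to0$. On the other hand, by construction,
\[
-d\widetilde\bt=\big[\bH^u(\bT)+\epsilon\bH'\bT^1+1_EF+(1_E-\epsilon)(F_\epsilon-F)\big]dt-\widetilde\bp\,dY .
\]
So $\widetilde\bT$ solves the equation for $u^E$ up to a source of norm $o(\epsilon)$. By the last assertion of Lemma \ref{field}, $\widetilde\bt(S)=\bt(S)=\bt^{u^E}(S)$. Lemma \ref{pde}(ii) completes the proof.
\end{proof}

\subsection{Variational inequality}

\begin{lem}\label{VI}
If $u$ is an open-loop Nash equilibrium point, then
\begin{equation}\label{vi}
\int\nabla\Gamma(\bt(0,x))\cdot\bt^1(0,x)\,\mu_0(dx)\ge0 .
\end{equation}
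\end{lem}

\begin{proof}
Put $d_\epsilon=\bt^{u^{E_\epsilon}}(0)-\bt(0)$. By \eqref{J},
\[
0\le\frac{J_i(u^{E_\epsilon})-J_i(u)}\epsilon=\int\Big(\int_0^1\nabla\Gamma(\bt(0)+\lambda d_\epsilon)\,d\lambda\Big)\cdot\frac{d_\epsilon}\epsilon\,d\mu_0 .
\]
By Lemma \ref{spike} and \eqref{trace}, $d_\epsilon/\epsilon\to\bt^1(0)$ in $L^2(\mu_0)$. By \eqref{apriori}, $\bt(0)$ and $d_\epsilon$ are bounded $\mu_0$-a.e., uniformly in $\epsilon$. The inner integral is therefore bounded and converges in measure to $\nabla\Gamma(\bt(0))$. Letting $\epsilon\to0$ gives \eqref{vi}.
\end{proof}

\subsection{A necessary condition (maximum principle)}

Take any weak solution for $u$ from $(0,\mu_0)$. Write $\Theta=(\theta,\psi)=\Theta^u$ and $(\vartheta_i,\chi_i)=(\vartheta_i^u,\chi_i^u)$. For an admissible $v$, put
\[
\mathcal K_i^v=a:D^2\vartheta_i+\sum_j\sigma_j\cdot\nabla\chi_{ij}+b\cdot\nabla\vartheta_i+h\cdot\chi_i+l_i(t,x,\theta,\zeta^v[\Theta],v(t)),
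\]
with coefficients evaluated at $(t,x,v(t))$. Then $\bH^v(\bT)=(\cH^v(\Theta),\mathcal K_i^v)$. The adjoint equations are
\begin{equation}\label{adjfield}
-d\theta=\cH^u(\Theta)\,dt-\psi\,dY,\qquad -d\vartheta_i=\mathcal K_i^u\,dt-\chi_i\,dY,
\end{equation}
with terminal values $g$ and $\Phi_i$ in the sense of Lemma \ref{field}, together with
\begin{equation}\label{p}
\left\{
\begin{aligned}
dp_i&=(f_y^\tau p_i-l_{iy})\,dt+\sum_{k=1}^{n+d}\big(f_{\zeta_k}^\tau p_i-\bar h_kp_i-l_{i\zeta_k}\big)\,dB_k^u,\\
p_i(0)&=-\nabla\gamma_i(y(0)).
\end{aligned}
\right.
\end{equation}
The coefficients of \eqref{p} are taken along the state of $u$; it is the forward adjoint equation of \cite{XZZ}. The Hamiltonian of player $i$ is
\begin{equation}\label{H}
H_i(t,v_i)=\big[\mathcal K_i^{v}-p_i(t)\cdot\cH^{v}(\Theta)\big](t,x(t)),\qquad v=(v_i,u_{-i}(t)),\quad v_i\in U_i .
\end{equation}
No coefficient is differentiated in $x$ or $v$ in \eqref{adjfield}--\eqref{H}. The argument $\zeta^v[\Theta]$ of $f$ and $l_i$ changes with the control, which corresponds to the shift in $z$ found by Hu \cite{Hu} in the smooth case.

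\begin{theorem}\label{MP}
Let (H1) and (H2) hold, and let $u$ be an open-loop Nash equilibrium point of Problem (NEP). Then, for every $i$ and every $v_i(\cdot)\in\mathcal U_i$, we have $\E^u\int_0^S|H_i(t,v_i(t))|\,dt<\infty$ for all $S<T$, and
\begin{equation}\label{mp}
\E^u\big[H_i(t,v_i(t))-H_i(t,u_i(t))\mid\G_t^i\big]\ge0\qquad\text{for a.e.\ }t\in[0,T],\ \text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
Put $\pi=(-Z^up_i,Z^u)$. By It\^o's formula,
\[
d\pi=\mathbf f_{\mathbf y}^\tau\pi\,dt+\sum_k\mathbf f_{\boldsymbol\zeta_k}^\tau\pi\,dB_k,\qquad \pi(0)=\nabla\Gamma(\bt(0,x(0))).
\]
By Lemma \ref{field}(b), these coefficients are the ones in \eqref{var}, evaluated at $x(t)$. They are bounded, and so is $\pi(0)$. With $v=(v_i,u_{-i})$, definition \eqref{H} reads
\begin{equation}\label{ZH}
Z^u(t)H_i(t,v_i(t))=\pi(t)\cdot\bH^v(\bT)(t,x(t)).
\end{equation}
Lemma \ref{krylov} therefore gives the asserted integrability.

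Fix $S<T$ and apply \eqref{IW} to the solution $\bT^1$ of \eqref{var}. In the product with $\pi$, the terms containing $\mathbf f_{\mathbf y}$ and $\mathbf f_{\boldsymbol\zeta_k}$ combine with $\cL^u$ to give $\bH'$. We obtain
\[
\E\big[\pi(0)\cdot(\bt^1)^\delta(0,x(0))\big]=\E\int_0^S\pi(t)\cdot\big[F^\delta+(\bH'\bT^1)^\delta-\bH'\big((\bT^1)^\delta\big)\big](t,x(t))\,dt .
\]
The bracket tends to $F$ in $\LL_S$. Let $\delta\to0$, using \eqref{trace} on the left and \eqref{kry} on the right. By Lemma \ref{VI} and \eqref{ZH},
\begin{equation}\label{int}
0\le\E\int_0^S\pi(t)\cdot F(t,x(t))\,dt=\E^u\int_0^S\big[H_i(t,v_i(t))-H_i(t,u_i(t))\big]dt .
\end{equation}

Let $D(t)$ be a $\G^i$-progressive version of the conditional expectation in \eqref{mp}. The control equal to $v_i$ on $\{D<0\}$ and to $u_i$ elsewhere is admissible. For this control, \eqref{int} becomes $\E^u\int_0^SD\,1_{\{D<0\}}\,dt\ge0$. Hence $D\ge0$ a.e.\ on $[0,S]\times\Omega$. Finally let $S\uparrow T$.
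\end{proof}

If the coefficients are smooth in the control, we get a first-order condition of the form found in \cite{XZZ}, still without regularity in $x$. Let $n=m=1$. Along $(t,x(t))$ and the control $u$, set
\begin{equation}\label{qk}
\begin{gathered}
q_i=\vartheta_{ix}-p_i\theta_x,\qquad R_i=\vartheta_{ixx}-p_i\theta_{xx},\qquad r_{ji}=\chi_{ijx}-p_i\psi_{jx},\qquad Q_{ji}=\chi_{ij}+\sigma_j\vartheta_{ix},\\
k_i=\sigma R_i+(l_{iz}-f_zp_i)\theta_x,\qquad k_{ji}=\sigma_jR_i+r_{ji}+\big(l_{iz_j}-(f_{z_j}-h_j)p_i\big)\theta_x .
\end{gathered}
\end{equation}

\begin{cor}\label{convex}
In Theorem \ref{MP}, let $n=m=1$ and let $U_i$ be an interval. Suppose that $b,\sigma,\sigma_j,h_j,f,l_i$ are continuously differentiable in $(\zeta,v_i)$ with bounded derivatives. Then, for every $v_i\in U_i$, for a.e.\ $t$ and a.s.,
\begin{equation}\label{first}
\E^u\Big[b_{v_i}q_i+\sigma_{v_i}k_i+\sum_j\big(\sigma_{jv_i}k_{ji}+h_{jv_i}(Q_{ji}-\sigma_jq_i)\big)-f_{v_i}p_i+l_{iv_i}\,\Big|\,\G_t^i\Big](v_i-u_i(t))\ge0 .
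\end{equation}
\end{cor}

\begin{proof}
By \eqref{H},
\begin{equation}\label{H1d}
H_i=aR_i+bq_i+\sum_j\big(\sigma_jr_{ji}+h_j(\chi_{ij}+p_i\sigma_j\theta_x)\big)+l_i-p_if ,
\end{equation}
where $l_i$ and $f$ are evaluated at $z=\sigma\theta_x$ and $z_j=\psi_j+\sigma_j\theta_x$. Its derivative in the control at $u_i(t)$ is the bracket in \eqref{first}. Apply \eqref{mp} to $u_i+\epsilon(v_i-u_i)$, divide by $\epsilon$, and let $\epsilon\to0$ along a sequence. The quotients are bounded by the $\G_t^i$-measurable factor $|v_i-u_i(t)|$ times $(1+|p_i(t)|)G(t,x(t))$, where $G\in\LL_S$ for all $S<T$. By Lemma \ref{krylov}, conditional dominated convergence applies for a.e.\ $t$.
\end{proof}

\begin{remark}
The bracket in \eqref{first} is the expression reached in the proof of \cite[Theorem 2.1]{XZZ}. There $(q_i,k_i,k_{ji})$ solves a BSDE containing $b_x,\sigma_x,h_{jx}$ and so on, while here it is given by \eqref{qk}. The Hamiltonian printed in the statement of that theorem has a further term $\sum_jh_jz_jp_i$, whose derivative in $v_i$ does not occur in its proof.
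\end{remark}

\begin{remark}\label{sharp}
The condition $\sigma\sigma^\tau\ge\kappa I$ cannot be weakened to $\Sigma\Sigma^\tau\ge\kappa I$. Let $N=d=2$, let $\G^i$ be generated by $Y_i$, and let $U_1=[-1,1]$, $U_2=\R$. Take $h,f,g,\Phi_i,\gamma_i$ equal to zero and
\[
dx=v_1^2\,dt+dY_2,\quad x(0)=0,\qquad l_1=v_1+1_{\{x\ne v_2\}},\qquad l_2=1_{\{x\ne v_2\}} .
\]
All the other hypotheses hold. For $u=(0,Y_2)$ both costs vanish, and clearly $J_2\ge0$. If player 1 deviates, his running cost is $v_1(t)+1_{\{\int_0^tv_1^2dr>0\}}$, which is nonnegative for a.e.\ $t$. So $u$ is a Nash equilibrium point.

Whatever integrable adjoint processes are inserted in \eqref{H1d}, the left side of \eqref{mp} for a constant $v_1$ is $\hat q(t)v_1^2+v_1$ with $\hat q(t)$ finite. This is negative for $v_1=-1/k$ and large $k$, so \eqref{mp} fails.

Some extra condition in higher dimensions is also unavoidable: for $n\ge3$, weak uniqueness can fail with a measurable uniformly elliptic diffusion matrix \cite{Nad}.
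\end{remark}

\section{An example in finance}

Let $x$ be the log-performance of a fund relative to its benchmark. Its base volatility is $\sigma_0(x)=\sigma_+$ for $x\ge0$ and $\sigma_0(x)=\sigma_-$ for $x<0$, where $\sigma_\pm>0$. Each of two managers either holds an extra position ($v_i=1$) or does not ($v_i=0$). A position adds drift $\alpha\in\R$ and variance rate $\lambda>0$. Manager $i$ sees only a noisy report $Y_i$ on whether the fund is ahead:
\[
\left\{
\begin{aligned}
dx&=\alpha(v_1+v_2)\,dt+\sqrt{\sigma_0(x)^2+\lambda(v_1+v_2)}\,dW,\qquad x(0)=0,\\
dY_i&=c_i1_{\{x\ge0\}}\,dt+dW_i^v\qquad(i=1,2).
\end{aligned}
\right.
\]
A bonus is paid if $x(T)\ge0$. At interest rate $r$, the value of one unit of bonus is $y(t)=e^{-r(T-t)}\PP^v(x(T)\ge0\mid\F_t)$. It solves the BSDE with $f=-ry+\sum_jh_jz_j$ and $g=1_{[0,\infty)}$. Manager $i$ receives $\rho_i>0$ units and pays a fee at rate $L_i>0$ for his position, so that
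\[
J_i(v)=\E^v\int_0^TL_iv_i(t)\,dt-\rho_iy(0).
\]
Hypotheses (H1) and (H2) hold, although $\sigma,h,f,g$ are in general discontinuous in $x$. Equation \eqref{p} gives $p_i(t)=\rho_ie^{-rt}$. By \eqref{H1d} and Theorem \ref{MP}, every equilibrium point obeys the switching rule
\begin{equation}\label{switch}
u_i=1\ \text{on }\{I_i<0\},\qquad u_i=0\ \text{on }\{I_i>0\},\qquad I_i(t)=L_i+\E^u\Big[\alpha q_i+\frac\lambda2R_i\,\Big|\,\G_t^i\Big].
\end{equation}

We use this rule to test the passive profile $u=(0,0)$. Then $\vartheta_i=0$, and $x$ is an oscillating Brownian motion \cite{KW}. Put $\bar\sigma=\sigma_++\sigma_-$ and let $G_t$ be the centred Gaussian density with variance $t$. Started from zero, $x(t)$ has the law of $\pm\sigma_\pm|W(t)|$, where the sign is chosen independently with probabilities $\sigma_\mp/\bar\sigma$.

By Lemma \ref{field}(b), $\theta=e^{-r(T-t)}\varphi$, where $\varphi(t,x)$ is the probability of ending in $[0,\infty)$ from $(t,x)$. Conditioning on the first visit to zero gives
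\[
\varphi(t,x)=
\begin{cases}
1-\dfrac{2\sigma_+}{\bar\sigma}\displaystyle\int_{x/\sigma_+}^\infty G_{T-t}(\xi)\,d\xi,&x\ge0,\\[3mm]
\dfrac{2\sigma_-}{\bar\sigma}\displaystyle\int_{-\infty}^{x/\sigma_-}G_{T-t}(\xi)\,d\xi,&x<0.
\end{cases}
\]
Hence
\[
\varphi_x=\frac2{\bar\sigma}G_{T-t}\Big(\frac x{\sigma_0(x)}\Big),\qquad \varphi_{xx}=-\frac{x\,\varphi_x}{\sigma_0(x)^2(T-t)} .
\]
Two Gaussian integrals give
\[
\E\,G_{T-t}(W(t))=\frac1{\sqrt{2\pi T}},\qquad \E\big[|W(t)|G_{T-t}(W(t))\big]=\frac{\sqrt{t(T-t)}}{\pi T}.
\]
It follows that
\[
\E^uI_i(t)=L_i-\rho_ie^{-rT}\Big[\frac{2\alpha}{\bar\sigma\sqrt{2\pi T}}+\frac{\lambda(\sigma_+-\sigma_-)}{\pi T\sigma_+\sigma_-\bar\sigma}\sqrt{\frac t{T-t}}\,\Big].
\]

If the passive profile were an equilibrium point, \eqref{switch} would force $\E^uI_i(t)\ge0$ for a.e.\ $t$. When $\sigma_+>\sigma_-$, however, this expression tends to $-\infty$ as $t\uparrow T$. In that case the passive profile is never an equilibrium point, however large the fees and however negative $\alpha$: each manager gains by taking risk shortly before the deadline.

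This effect comes from the discontinuities. The $x$-derivatives of all the coefficients vanish almost everywhere. Inserting them in the adjoint equation of \cite{XZZ} would give $q_i=k_i=0$, and would wrongly single out the passive profile.

\end{document}
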